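# Covert Hypothesis Testing with a Deadline: From the Error Exponent to the Exact Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent probes a system for $n$ steps to identify one of finitely many hypotheses, while keeping the relative entropy between an adversary's observations and their idle distribution below $\eta$. Chang and Bloch achieved an error probability $\exp(-\gamma\sqrt n+o(\sqrt n))$ with a sequential policy that may overrun the deadline, and proved $\gamma$ optimal within a restricted class of policies. We show that $\gamma$ is optimal among all policies and is attained without any overrun. For every model with two hypotheses, and for almost every model with more, we show that the optimal error probability is within constant factors of $e^{-\gamma\sqrt n}$. For generic models with one probing action, we determine it up to a factor $1+o(1)$. There, forbidding a rare overrun costs only an explicit constant factor.

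## I. Introduction

In active hypothesis testing, a decision maker chooses the experiments from which she learns an unknown parameter [2], [3]. She may adapt the experiments to past outcomes, and she may adapt the time at which she stops. Both freedoms generally improve the error exponent [4].

Covertness adds the requirement that an adversary should not notice the experiments. As in covert communication [5]–[7], only about $\sqrt n$ of $n$ steps can then carry a probe. Tahmasbi and Bloch [8], [9] found the exponent of non-adaptive fixed-length policies, which involves the Chernoff information, and illustrated that adaptivity helps. The closest work to ours is that of Chang and Bloch [1]. Their Theorem 1 achieves an exponent $\gamma$ with a sequential policy whose probability of overrunning the deadline vanishes. Their Theorem 2 is a converse for controls that depend on the past only through the maximum likelihood (ML) estimate. Later works treat covert change detection [10] and covert distributed detection [11]. To our knowledge, the unrestricted exponent, the adaptive fixed-length exponent, and all lower-order terms have remained open.

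We make three contributions.

- We prove that $\gamma$ is the exact exponent over all policies, for both the sequential and the adaptive fixed-length problems.
- We reduce the remainder $o(\sqrt n)$ to $O(1)$ under a rank condition that holds for almost every model. With one probing action, the condition is also necessary.
- For generic models with one probing action, we compute the constant term and its dependence on the overrun probability.

Our policies adjust the probing probability so that the evidence reaches its target just before the deadline. The main technical step, Lemma 4, shows that the adversary can barely predict these adjustments. The analyses in [1], [10] use convexity, which in effect reveals the agent's state to the adversary. For our policies, that bound would leave a remainder $O(\log n)$.

Several ingredients are borrowed. Following the ML estimate is due to Chernoff [2], and our stopping rule is a multihypothesis probability ratio test, as in [1], [15]. Spreading each fluctuation over the remaining horizon is the self-adjusting control of Jasin [13] in revenue management. Pulse-position slots come from covert communication [14]. Spending many samples on a rare event appears in [11], [12]. We do not treat the bandit problem of [1].

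Sections II and III give the notation and the model, and Section IV states the results. Section V collects the tools, and Sections VI–VIII prove the theorems.

## II. Notation

Logarithms are natural, $\mathbb D$ is the relative entropy, and $\chi_k(p\Vert q)\triangleq\sum_z (p(z)-q(z))^k/q(z)^{k-1}$. For a vector $u$, $|u|$ is the $\ell_1$ norm, and inequalities between vectors are coordinatewise. We write $\|U\|_{L^p}\triangleq(\mathbb E|U|^p)^{1/p}$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, on $\eta$, and on the order $p$ of a moment, but not on $n$. Throughout, $n$ is sufficiently large.

## III. Problem Formulation

The hypothesis set $\Theta$ has $M\ge2$ elements, and the actions are $0,1,\dots,K$. Action $0$ is the null action, and the others are *probes*. When the agent (Alice) takes action $X_t$ under hypothesis $\theta$, a memoryless kernel produces a pair $(Y_t,Z_t)$ in a finite alphabet, with marginals $\nu_\theta^{X_t}$ and $q_\theta^{X_t}$. Alice sees $Y_t$ and the adversary (Willie) sees $Z_t$. We assume the following.

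- **(A1)** The law $\nu^0_\theta$ does not depend on $\theta$. For each $x$, the laws $\nu^x_\theta$ have a common support. For all $i\neq j$, some action $x$ has $\nu_i^x\ne\nu_j^x$.
- **(A2)** $q^x_\theta\ll q^0_\theta$ for all $x$ and $\theta$.

A policy consists of a causal control, an almost surely finite stopping time $\tau$, and a decision $\psi$, all possibly randomized. Alice takes the null action after $\tau$. An *$(n,\eta,\kappa)$-policy* satisfies, for every $\theta$,
$$
\mathbb P_\theta(\tau>n)\le\kappa,\qquad \eta_\theta\triangleq\mathbb D\big(P_{Z^n;\theta}\,\Vert\,(q_\theta^0)^{\otimes n}\big)\le\eta .
$$
Let $P^*(n,\eta,\kappa)$ be the infimum of $P_{\rm err}\triangleq\max_\theta\mathbb P_\theta(\psi\ne\theta)$ over these policies. The case $\kappa=0$ is the adaptive fixed-length problem. The exponent $\gamma_1^*$ of [1] is the supremum of $\liminf -n^{-1/2}\log P_{\rm err}$ over sequences of policies with vanishing overrun probability and $\limsup\eta_\theta\le\eta$ for all $\theta$.

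Let $\mathbf D_\theta$ be the matrix with entries $\mathbb D(\nu^x_\theta\Vert\nu^x_j)$, with rows $j\ne\theta$ and columns $x\neq0$. Call $w\in\mathbb R^K$ *admissible for $\theta$* if $w\ge0$ and $\mathbf D_\theta w\ge\mathbf 1$. Define
$$
\|w\|_\theta^2\triangleq\sum_z\frac{\big(\sum_x w_x(q^x_\theta(z)-q^0_\theta(z))\big)^2}{q^0_\theta(z)},\qquad
c_\theta\triangleq\min_{w\text{ admissible}}\|w\|_\theta,\qquad c_*\triangleq\max_\theta c_\theta .
$$
The minimum is attained because linear images of polyhedra are closed. Our last assumption is the following.

- **(A3)** $c_*>0$.

This holds if, for at least one $\theta$, $q^0_\theta$ is not a mixture of the other $q^x_\theta$. We fix $\eta>0$ and set $\gamma\triangleq\sqrt{2\eta}/c_*$. Under the assumptions of [1], homogeneity gives the expression in their Theorem 1:
$$
\gamma=\sqrt{2\eta}\,\min_\theta\max_{\bar P}\min_{j\ne\theta}\frac{\sum_{x\ne0}\bar P(x)\mathbb D(\nu^x_\theta\Vert\nu^x_j)}{\sqrt{\chi_2\big(\sum_{x\neq0}\bar P(x)q^x_\theta\Vert q^0_\theta\big)}} .
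$$
Unlike [1], we do not require every probe to separate every pair of hypotheses, nor $Y_t$ and $Z_t$ to be independent given $X_t$.

## IV. Main Results

**Theorem 1.** *There is a constant $C$ such that, for all large $n$ and all $\kappa\in[0,1)$,*
$$
\gamma\sqrt n-Cn^{1/4}\le-\log P^*(n,\eta,0)\le-\log P^*(n,\eta,\kappa)\le\frac{\gamma\sqrt n+C}{1-\kappa}.
$$
*In particular, $\gamma_1^*=\gamma$, and fixed-length policies attain this exponent.*

For $w$ admissible for $\theta$, let $\mathcal J=\{j:(\mathbf D_\theta w)_j=1\}$ and $\mathcal S=\{x:w_x>0\}$. Call $w$ *regular* if the rows of the $\mathcal J\times\mathcal S$ submatrix of $\mathbf D_\theta$ are linearly independent. This includes the case $\mathcal J=\emptyset$. Call the model *regular* if every $\theta$ with $c_\theta=c_*$ has a regular minimizer.

**Theorem 2.**

*(a) If the model is regular and $\kappa_n=O(n^{-1/2})$, for instance $\kappa_n=0$, then*
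$$-\log P^*(n,\eta,\kappa_n)=\gamma\sqrt n+O(1).$$

*(b) Every model with $M=2$ is regular. For any $M$ and Lebesgue-almost every $(\nu^x_\theta)_{x\ne0,\theta\in\Theta}$, the model is regular whatever Willie's distributions are.*

*(c) If $K=1$ and the model is not regular, then $-\log P^*(n,\eta,0)\le\gamma\sqrt n-cn^{1/4}$.*

By (c), the order $n^{1/4}$ in Theorem 1 cannot be improved in general.

For the last theorem, let $K=1$ and write $\nu_\theta=\nu^1_\theta$. We make two generic assumptions.

- **(B1)** A unique ordered pair $(\theta,j)=(a,b)$ maximizes $\sqrt{\chi_2(q^1_\theta\Vert q^0_\theta)}/\mathbb D(\nu_\theta\Vert\nu_j)$.
- **(B2)** The values of $\log(\nu_a/\nu_b)$ do not all lie in $s\mathbb Z$ for any $s>0$.

Put $D=\mathbb D(\nu_a\Vert\nu_b)$, $\bar D=\mathbb D(\nu_b\Vert\nu_a)$ and $\chi_k=\chi_k(q^1_a\Vert q^0_a)$, so that $\gamma=D\sqrt{2\eta/\chi_2}$. Let $S_k$ be the sum of $\log(\nu_a/\nu_b)$ over $k$ independent probe outputs, and let $S_+$ be the first positive value of this walk. Let $\Xi$ have density $\mathbb P_a(S_+>s)/\mathbb E_aS_+$ on $s>0$, and define the overshoot constant
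$$\omega\triangleq\mathbb E\,\Xi+\log\mathbb Ee^{-\Xi}.$$

**Theorem 3.** *Let $K=1$ and assume (B1) and (B2). If $\kappa_n=o(n^{-1/2})$ and $-n^{-1/2}\log\kappa_n\to\beta\in[0,\infty]$, then*
$$
-\log P^*(n,\eta,\kappa_n)=\gamma\sqrt n+\frac{\eta D\chi_3}{3\chi_2^2}-\omega-\frac{\gamma\min(\beta,\gamma)}{2\bar D}+o(1).\tag{1}
$$
*In particular, $P^*(n,\eta,0)/P^*(n,\eta,1/n)\to\exp(\gamma^2/(2\bar D))$.*

As an example, take two hypotheses with $\nu_a=\mathrm{Ber}(0.9)$ and $\nu_b=\mathrm{Ber}(0.6)$. Let $q^0_\theta=\mathrm{Ber}(0.5)$, $q^1_\theta=\mathrm{Ber}(0.6)$ and $\eta=0.08$. The non-adaptive fixed-length exponent of [9, Theorem 1] is about $0.136$, whereas the adaptive one is $\gamma\approx0.453$. Allowing an overrun with probability $1/n$ divides the optimal error probability by only about $1.39$.

## V. Mathematical Tools

Let $\mathcal F_t$ be generated by Alice's actions, observations and coin tosses up to time $t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(Z^t)$. The vector $T(t)\in\mathbb N^K$ counts the probes of each type up to time $t$. Define
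$$A_{ij}(t)\triangleq\sum_{s\le t}\log\frac{\nu_i^{X_s}(Y_s)}{\nu_j^{X_s}(Y_s)},\qquad A_i(t)\triangleq(A_{ij}(t))_{j\neq i}.$$
Under $\mathbb P_j$, $e^{A_{ij}}$ is a martingale of mean one, so
$$\mathbb P_j\big(\sup_tA_{ij}(t)\ge L\big)\le e^{-L}.\tag{2}$$
Let $\rho^x_{ij}=\sum_y\sqrt{\nu^x_i(y)\nu^x_j(y)}$ and $\rho=\max_{i\ne j}K^{-1}\sum_{x\ne0}\rho^x_{ij}$. By (A1), $0<\rho<1$.

**Lemma 1** (Burkholder–Rosenthal inequality [17]). *For martingale differences $\xi_t$ and $p\ge2$,*
$$\Big\|\sum_t\xi_t\Big\|_{L^p}\le C\Big\|\sum_t\mathbb E[|\xi_t|^2\mid\mathcal G_{t-1}]\Big\|_{L^{p/2}}^{1/2}+C\Big(\sum_t\mathbb E|\xi_t|^p\Big)^{1/p}.$$

The remaining lemmas are proved in the Appendix. In Lemmas 2–4, the true hypothesis $\theta$ is fixed. For $u\ge0$ with $|u|\le1$, write
$$q_u=q^0_\theta+\sum_xu_x(q^x_\theta-q^0_\theta),\qquad d(u)=\mathbb D(q_u\Vert q^0_\theta).$$

**Lemma 2.** *We have $d(u)=\frac12\|u\|_\theta^2+O(\|u\|_\theta^3)$. If $\eta_\theta\le\eta$, then $m\,d(\mathbb E_\theta T(m)/m)\le\eta$ for all $m\le n$, and $\|\mathbb E_\theta T(n)\|_\theta\le\sqrt{2\eta n}+C$.*

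The *cost* of a block of times $(s,t]$ is $\mathbb E\,\mathbb D(P_{Z_{s+1}^t|Z^s}\Vert(q_\theta^0)^{\otimes(t-s)})$. By the chain rule, the costs of blocks partitioning $(0,n]$ add up to $\eta_\theta$. By convexity, conditioning on $\mathcal G_s$ instead of $Z^s$ can only increase a cost. By (A2), the divergence inside the expectation is always at most $C(t-s)$.

If $u_t(x)=\mathbb P(X_t=x\mid\mathcal G_{t-1})$ for $x\neq0$, then step $t$ costs $\mathbb E\,d(\hat u_t)$. Here and below, a hat on a vector indexed by $t$ denotes its conditional expectation given $Z^{t-1}$.

A *slot* is a deterministic block that Alice decides, at its start, either to leave idle or to use. To use it, she sends one uniformly chosen probe at a uniformly chosen position.

**Lemma 3.** *(a) A slot of length $\ell$ costs at most $C\,\mathbb P(\text{the slot is used})/\ell$.*

*(b) If two policies can be coupled so that their outputs $Z^n$ differ with probability $O(n^{-3})$, then their values of $\eta_\theta$ differ by $O(n^{-2})$.*

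**Lemma 4** (Willie's prediction of a martingale). *Suppose $|u_t|\le1/2$ for $t\le m$. Let $\delta_t\in\mathbb R^K$ be bounded and $\mathcal G_{t-1}$-measurable, with $\delta_1=0$ and $\mathbb E[\delta_{t+1}\mid\mathcal G_{t-1}]=\delta_t$. Put $g_t=\mathbb E[|\delta_{t+1}-\delta_t|\mid\mathcal G_{t-1}]$. Then, for every constant vector $\alpha$,*
$$
\sum_{t\le m}\mathbb E|\hat\delta_t|^2\le C\sum_{t<m}(m-t)\Big(\|\delta_t\|_{L^4}^2\|u_t-\alpha\|_{L^4}^2+\mathbb Eg_t^2\Big).
$$

When $K=1$, we realize the successive probe outputs as an i.i.d. sequence. Alice's coins and null observations are independent of this sequence, and their law does not depend on $\theta$. Hence each $T(m)$ is a randomized stopping time of the sequence. The next lemma is classical [18]–[20].

**Lemma 5** (Tests of power one). *In the setting of Theorem 3, let $N_\Gamma=\inf\{k\geq0:S_k\ge\Gamma\}$. As $\Gamma\to\infty$,*
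$$D\,\mathbb E_aN_\Gamma=\Gamma+\mathbb E\,\Xi+o(1),\qquad-\log\mathbb P_b(N_\Gamma<\infty)=D\,\mathbb E_aN_\Gamma-\omega+o(1).$$
*As $x\to\infty$, uniformly over randomized stopping times $N$ with $\mathbb E_aN\le x$,*
$$-\log\mathbb P_b(N<\infty)\le Dx-\omega+o(1).$$

## VI. Proof of Theorem 1

The following proposition gives the achievability parts of both Theorem 1 and Theorem 2.

**Proposition 6.** *For each $\theta$, fix a vector $w^\theta$ admissible for $\theta$. Let $h=1$ if all of them are regular, and $h=n^{1/4}$ otherwise. Uniformly for $L/\sqrt n$ in a compact subset of $(0,\infty)$, there is a policy with $\tau\le n$,*
$$P_{\rm err}\le2Me^{-L},\qquad\text{and}\qquad\eta_\theta\le\frac{L^2\|w^\theta\|_\theta^2}{2n}+\frac{Ch}{\sqrt n}\quad\text{for all }\theta.$$

### A. Construction of the Policy

The horizon consists of a *tracking stage* of $m$ steps, followed by $k_0=\lceil2L/\log(1/\rho)\rceil$ slots of lengths
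$$\ell_k=\lceil\sqrt n\min(1,h^2/k^2)\rceil .$$
Since $\sum_k\ell_k\le k_0+2h\sqrt n$, we have $m=n-O(h\sqrt n)$.

Let $\alpha^i=Lw^i/m$, and let $\mathcal J_i,\mathcal S_i$ be the sets associated with $w^i$. If $h=1$, regularity provides a matrix $B_i$, whose rows outside $\mathcal S_i$ vanish, such that
$$(\mathbf D_iB_iy)_j=y_j\quad\text{for all }y\in\mathbb R^{M-1}\text{ and }j\in\mathcal J_i.\tag{3}$$
Otherwise, let $B_i=0$.

*a) Control policy.* At time $t\le m$, Alice sends probe $x$ with probability $u_t(x)$, defined recursively. For each hypothesis $i$, she computes
$$
\xi^i_s=A_i(s)-A_i(s-1)-\mathbf D_iu_s,\qquad\delta^i_t=-\sum_{s<t,\ s\le m-\sqrt n}\frac{B_i\xi^i_s}{m-s}.
$$
She takes $i$ to be the ML estimate $\theta_{\rm ML}(t-1)$. The vector $u_t$ is then the coordinatewise projection of $\alpha^i+\delta^i_t$ onto the box $\prod_x[\alpha^i_x/2,\,2\alpha^i_x]$. In particular, $|u_t|\le Cn^{-1/2}$.

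*b) Stopping rule.* Hypothesis $i$ *qualifies* at time $t$ if $A_i(t)\ge L\mathbf 1$. At time $m$ and at the end of each slot, Alice stops if some hypothesis qualifies. Otherwise she uses the next slot. She stops at time $n$ in any case.

*c) Final decision rule.* Alice outputs the qualifying hypothesis, or an arbitrary one if none qualifies.

### B. Analysis of the Policy

Fix the true hypothesis $\theta$ and drop the index $\theta$ from $w,\alpha,\xi,\delta,B,\mathbf D,\mathcal J,\mathcal S$. Put
$$e_t=u_t-\alpha-\delta_t,\qquad\mu_t=\max\big(1,(m-t)/\sqrt n\big).$$

*a) ML estimate.* Let $\Phi_t=\sum_{j\ne\theta}e^{-A_{\theta j}(t)/2}$. In conditional mean, step $t$ multiplies the $j$th term by $1-\sum_xu_t(x)(1-\rho^x_{\theta j})\le1$.

If the ML estimate $i$ is $\theta$ or $j$, then $\mathcal S_i$ contains a probe separating $\theta$ from $j$, by admissibility. The factor is then at most $1-c/\sqrt n$. This always applies to a largest term of $\Phi_{t-1}$: if $i=\theta$ it applies to all terms, and otherwise the term $j=i$ is a largest one. Therefore, for $t\le m$,
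$$\mathbb P(\theta_{\rm ML}(t)\ne\theta)\le\mathbb E\Phi_t\le Me^{-ct/\sqrt n}.\tag{4}$$

*b) Tracking error.* Whichever hypothesis Alice follows, the $\xi_t$ are martingale differences under $\mathbb P_\theta$. They satisfy $\mathbb E[|\xi_t|^p\mid\mathcal G_{t-1}]\le Cn^{-1/2}$ for $p\ge1$. Lemma 1 gives, for every $p$,
$$\|\delta_t\|_{L^p}\le C(n\mu_t)^{-1/2}.\tag{5}$$
The vector $\delta_t$ is supported on $\mathcal S$, where $\alpha_x\ge c/\sqrt n$. When the ML estimate is correct, we thus have
$$|e_t|\le|\delta_t|\,\mathbf 1\{|\delta_t|\ge c/\sqrt n\}\le Cn^{3/2}|\delta_t|^4 .$$
When it is wrong, $|e_t|\le Cn^{-1/2}+|\delta_t|$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\|e_t\|_{L^p}\le Cn^{-1/2}\big(\mu_t^{-2}+e^{-ct/\sqrt n}\big).$$
Consequently,
$$\sum_{t\le m}\|e_t\|_{L^p}\le C,\qquad\sum_{t\le m}\|e_t\|_{L^p}^2\le Cn^{-1/2}.\tag{6}$$

*c) Number of slots used.* Let $U=\sum_{s\le m-\sqrt n}\xi_s$. Each term of $U$ enters exactly $m-s$ of the vectors $\delta_1,\dots,\delta_m$, so $\sum_{t\le m}\delta_t=-BU$. It follows that
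$$
A_\theta(m)=L\,\mathbf Dw+(U-\mathbf DBU)+\sum_{m-\sqrt n<s\le m}\xi_s+\mathbf D\sum_{t\le m}e_t .
$$
By Lemma 1 and (6), the last two terms are $O(1)$ in every $L^p$, and $\|U\|_{L^p}\le Cn^{1/4}$.

If $h=1$, the coordinates of $U-\mathbf DBU$ in $\mathcal J$ vanish by (3). In the other coordinates, $L\,\mathbf Dw$ exceeds $L$ by at least $c\sqrt n$, and $(C|U|-c\sqrt n)^+\le C|U|^2/\sqrt n$ is $O(1)$ in $L^p$. For either value of $h$, the deficit $\Delta=\max_j(L-A_{\theta j}(m))^+$ therefore satisfies $\|\Delta\|_{L^3}\le Ch$.

Extend the probes of the slots to an infinite i.i.d. sequence. Given $\mathcal G_m$, Markov's inequality bounds the probability that $\theta$ does not qualify after $k$ of these probes by
$$e^{L/2}\Phi_m\rho^k\le Me^{\Delta/2}\rho^k.\tag{7}$$
Hence the number $N'$ of slots used satisfies $\|N'\|_{L^3}\le C(1+\|\Delta\|_{L^3})\le Ch$.

*d) Estimation error.* By (2), a wrong hypothesis qualifies with probability at most $Me^{-L}$. By (4) and the left side of (7), Alice ends with no qualifying hypothesis with probability at most $Me^{L/2}\rho^{k_0}\le Me^{-L}$.

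*e) Relative entropy.* By Lemma 3(a), the slots cost at most
$$\frac C{\sqrt n}\sum_k\mathbb P(N'\ge k)\Big(1+\frac{k^2}{h^2}\Big)\le\frac C{\sqrt n}\Big(\mathbb EN'+\frac{\mathbb EN'^3}{h^2}\Big)\le\frac{Ch}{\sqrt n}.$$
In the tracking stage, $\hat u_t=\alpha+\hat\delta_t+\hat e_t$ and $\mathbb E\hat\delta_t=0$. Lemma 2 gives
$$
\mathbb E\,d(\hat u_t)\le\tfrac12\|\alpha\|_\theta^2+C\big(n^{-3/2}+n^{-1/2}\mathbb E|e_t|+\mathbb E|e_t|^2+\mathbb E|\hat\delta_t|^2\big).\tag{8}
$$
We apply Lemma 4, noting that $g_t\le C/(n\mu_t)$ and $m-t\le\sqrt n\,\mu_t$. By (5) and (6),
$$
\sum_{t\le m}\mathbb E|\hat\delta_t|^2\le C\sum_{t<m}\Big(\frac{1}{n^{3/2}\mu_t}+\frac{\|e_t\|_{L^4}^2}{\sqrt n}\Big)\le\frac{C\log n}{n}.
$$
Summing (8) and using (6), the tracking stage costs at most $L^2\|w\|_\theta^2/(2m)+Cn^{-1/2}$. Since $m=n-O(h\sqrt n)$, Proposition 6 follows.

Now let each $w^\theta$ be a minimizer, and take $L=\gamma\sqrt n-C'h$. Then
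$$\frac{L^2c_*^2}{2n}\le\eta-\frac{\eta C'h}{\gamma\sqrt n},$$
so a large enough $C'$ gives $\eta_\theta\le\eta$ for all $\theta$. This proves the first inequality of Theorem 1. The second is immediate.

### C. Converse

We combine Lemma 2 with the usual data-processing argument for adaptive sampling [21]. Take any $(n,\eta,\kappa)$-policy and a hypothesis $\theta$ with $c_\theta=c_*$. The event $E=\{\tau\le n,\ \psi=\theta\}$ belongs to $\mathcal F_n$. It satisfies $\mathbb P_\theta(E)\ge1-\kappa-P_{\rm err}$, and $\mathbb P_j(E)\le P_{\rm err}$ for $j\ne\theta$. Hence
$$
\big(\mathbf D_\theta\,\mathbb E_\theta T(n)\big)_j=\mathbb E_\theta A_{\theta j}(n)\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_j(E)}-\log2\ge(1-\kappa)\log\frac1{P_{\rm err}}-2 .
$$
The definition of $c_\theta$ and Lemma 2 now give
$$c_*\Big((1-\kappa)\log\frac1{P_{\rm err}}-2\Big)\le\|\mathbb E_\theta T(n)\|_\theta\le\sqrt{2\eta n}+C .$$
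This is the last inequality of the theorem. Applying it with $\eta+\epsilon$ in place of $\eta$ and $\kappa=\epsilon$, and letting $\epsilon\to0$, gives $\gamma_1^*\le\gamma$. ∎

## VII. Proof of Theorem 2

### A. Regular Models

If $c_\theta=c_*$, let $w^\theta$ be a regular minimizer. Otherwise, multiply a minimizer by a factor slightly larger than one. This makes $\mathcal J$ empty and keeps $\|w^\theta\|_\theta\le c_*$. Proposition 6 then applies with $h=1$ and $L=\gamma\sqrt n-C'$. The matching bound follows from Theorem 1, since $\kappa_n\sqrt n=O(1)$.

### B. Genericity

If $M=2$, the submatrix has at most one row, and that row is nonzero.

In general, suppose that an admissible $w$ is not regular, and let $G$ be its $\mathcal J\times\mathcal S$ submatrix. Since $Gw_{\mathcal S}=\mathbf 1$, the augmented matrix $[G\ \mathbf 1]$ has the same rank as $G$. This rank is less than $\min(|\mathcal J|,|\mathcal S|+1)$, so all maximal minors of $[G\ \mathbf 1]$ vanish.

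At least one of these minors is a nonzero polynomial in the entries of $G$. The entries are real-analytic on the connected set of full-support distributions. With the $\nu^x_\theta$ fixed, they can be varied independently over intervals by varying the $\nu_j^x$. The minor is therefore a nonzero analytic function, and its zero set has measure zero. There are finitely many triples $(\theta,\mathcal J,\mathcal S)$, which proves (b).

### C. Nonregular Models with One Probe

Ties between alternatives are known to produce a square-root term in classical sequential testing [16], and the same mechanism operates here. Nonregularity means that some $a$ with $c_a=c_*$ has two alternatives $b,b'$ attaining $D=\min_{j\neq a}\mathbb D(\nu_a\Vert\nu_j)$. Let $S_k,S'_k$ be the corresponding log-likelihood ratios of the first $k$ probe outputs.

Consider an $(n,\eta,0)$-policy, and write $L=-\log P_{\rm err}$ and $T=T(n)$. We may assume $L\ge\gamma\sqrt n-n^{1/4}$. A change of measure gives
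$$\mathbb E_a[(L-S_T)^+;\psi=a]\le\mathbb E_a[e^{L-S_T};\psi=a]=e^L\,\mathbb P_b(\psi=a)\le1 .$$
The event $\psi\ne a$ contributes at most $(L+Cn)e^{-L}$. Thus $\mathbb E_a(L-S_T)^+\le2$, and likewise for $S'$.

Let $V_k=S_k-S'_k$, a centered walk with nonzero variance. Wald's identity and Lemma 2 give
$$L-4\le\mathbb E_a\min(S_T,S'_T)=D\,\mathbb E_aT-\tfrac12\mathbb E_a|V_T|\le\gamma\sqrt n+C-\tfrac12\mathbb E_a|V_T| .$$
Let $k=\lfloor\gamma\sqrt n/(2D)\rfloor$. By the law of large numbers, $\max_{i\le k}S_i\le3L/4$ with probability tending to one. Together with $\mathbb E_a(L-S_T)^+\le2$, this gives $\mathbb P_a(T<k)\to0$. Since $|V|$ is a submartingale, the central limit theorem yields
$$\mathbb E_a|V_T|\ge\mathbb E_a|V_{T\wedge k}|\ge\mathbb E_a|V_k|-\sqrt{\mathbb E_aV_k^2\;\mathbb P_a(T<k)}\ge cn^{1/4}.$$
This proves (c). ∎

## VIII. Proof of Theorem 3

Let $\beta'=\min(\beta,\gamma)$, and let $\Lambda_n$ be the right side of (1) without the $o(1)$. The function $d$ now refers to hypothesis $a$. It is increasing, and $d(u)=\chi_2u^2/2-\chi_3u^3/6+O(u^4)$. If $m=n-s\sqrt n$ and $Dx=\Lambda_n+\omega+y$ with $s,y$ bounded, substitution gives
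$$
m\,d(x/m)=\eta+\frac{\eta}{\sqrt n}\Big(\frac{2y}\gamma+s-\frac{\beta'}{\bar D}\Big)+O(1/n).\tag{9}
$$

### A. Converse

The idea is that the last $\beta'\sqrt n/\bar D$ steps come too late to overturn a decision for $a$.

By Theorem 1, it suffices to consider policies with $P_{\rm err}\le e^{-\gamma\sqrt n+o(\sqrt n)}$. Let $E=\{\tau\le n,\ \psi=a\}$. Then $\mathbb P_a(E^c)\le\kappa_n+P_{\rm err}$, which is $o(n^{-1/2})$ and at most $e^{-\beta'\sqrt n+o(\sqrt n)}$. We first find a time $m$ and an event $G\in\mathcal F_m$ with
$$\mathbb P_a(G^c)=o(n^{-1/2}),\qquad\mathbb P_b(G)\le(1+o(1))P_{\rm err}.\tag{10}$$

If $\beta'=0$, take $m=n$, $G=E$ and $\epsilon=0$. Otherwise, fix $0<\epsilon<\beta'/3$ and take
$$m=n-\big\lfloor(\beta'-3\epsilon)\sqrt n/\bar D\big\rfloor,\qquad G=\big\{\mathbb P_a(E^c\mid\mathcal F_m)\le e^{-(\beta'-\epsilon)\sqrt n}\big\}.$$
Markov's inequality gives the first part of (10). For the second, let $A'=A_{ba}(n)-A_{ba}(m)$. Under $\mathbb P_b$, it is the sum of a drift of at most $(\beta'-3\epsilon)\sqrt n$ and a martingale with conditional variance $O(\sqrt n)$. By a change of measure and Chebyshev's inequality, uniformly on $G$,
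$$
\mathbb P_b(E^c\mid\mathcal F_m)\le e^{(\beta'-2\epsilon)\sqrt n}\,\mathbb P_a(E^c\mid\mathcal F_m)+\mathbb P_b\big(A'>(\beta'-2\epsilon)\sqrt n\mid\mathcal F_m\big)=o(1).
$$
Thus $P_{\rm err}\ge\mathbb P_b(E)\ge(1-o(1))\mathbb P_b(G)$, which proves (10).

Define a randomized stopping time $N$ of the probe outputs as follows. On $G$, let $N=T(m)$. On $G^c$, continue sampling after $T(m)$ until $S$ has risen by a further $2\gamma\sqrt n$. By (10), Wald's identity and (2),
$$\mathbb E_aN\le\mathbb E_aT(m)+o(1),\qquad\mathbb P_b(N<\infty)\le(1+o(1))P_{\rm err}+e^{-2\gamma\sqrt n}.$$
Lemma 2 and (9) give $D\,\mathbb E_aT(m)\le\Lambda_n+\omega+C\epsilon+o(1)$. Lemma 5 then gives $\mathbb P_b(N<\infty)\ge e^{-\Lambda_n-C\epsilon-o(1)}$. Hence $-\log P_{\rm err}\le\Lambda_n+C\epsilon+o(1)$, and we let $\epsilon\to0$.

### B. Construction of the Policy

Fix $\epsilon\in(0,1)$. Constants that depend on $\epsilon$ carry it as a subscript. The horizon consists of three parts:

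1. a tracking stage of $m$ steps;
2. $\lfloor n^{1/4}\rfloor$ slots of lengths $\lceil\epsilon\sqrt n/k^2\rceil$;
3. a *verification stage* of $\lceil(\beta'+2\epsilon)\sqrt n/\bar D\rceil$ steps.

Let $m'=m+\lceil\epsilon^2\sqrt n\rceil$ and $r_t=m'-t+1$. Then $m'=n-(\beta'/\bar D+O(\epsilon))\sqrt n$.

For a constant $C_1$ chosen below, Lemma 5 provides a threshold $\Gamma$ such that $N=N_\Gamma$ satisfies
$$D\,\mathbb E_aN=\Lambda_n+\omega-C_1\epsilon+o(1),\qquad\mathbb P_b(N<\infty)=e^{-\Lambda_n+C_1\epsilon+o(1)}.\tag{11}$$
Let $R_t$ be the expected number of probes still needed under $a$. That is, $R_t=0$ if $N\le T(t)$, and otherwise $R_t=v(\Gamma-S_{T(t)})$, where $v(s)=\mathbb E_aN_s$. By Wald's identity, $\max(1,s/D)\le v(s)\le(s+C)/D$ for $s>0$. While $R_t>0$, a probe therefore changes it by at most $C$. Under $a$, the mean change is $-1$.

*a) Control policy.* At time $t\le m$, Alice probes with probability
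$$u_t=R_{t-1}/r_t .$$
If this value ever exceeds $1/4$, it is *frozen* and kept for the rest of the stage. Define $u_{m+1}$ by the same rule, and put $\alpha=u_1=\mathbb E_aN/m'$. If $u_{m+1}\le1/4$, Alice uses successive slots until $N$ is reached or the slots run out. Otherwise she leaves them idle.

*b) Checks.* At times $t_1=\lceil n^{7/8}\rceil$ and $t_2=n-\lceil n^{3/4}\rceil$, Alice checks that
$$A_{aj}(t)\ge\alpha t\,\mathbb D(\nu_a\Vert\nu_j)-n^{1/3}\quad\text{for all }j\ne a.$$
A failed check overrides all other rules.

- If the first check fails, she discards her data and runs the policy of Proposition 6 on the remaining steps, with minimizers $w^\theta$ and $L=\gamma'\sqrt n$. Here $\gamma'>\gamma$ satisfies $\gamma'c_\theta<\sqrt{2\eta}$ for all $\theta\ne a$, which is possible by (B1).
- If the second check fails, she probes at every remaining step and outputs the ML estimate based on these new probes.

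*c) Stopping and final decision rules.* If $N$ has been reached by the end of the slots, Alice stops and outputs $a$. Otherwise she probes throughout the verification stage. She outputs $a$ if the increment of $A_{ab}$ over that stage exceeds $-(\beta'+\epsilon)\sqrt n$.

We call the opposite outcome a *rejection*. After a rejection, she outputs $b$ if $\beta\ge\gamma$. If $\beta<\gamma$, she overruns the deadline, takes $n$ more probes, and outputs their ML estimate.

### C. Analysis of the Policy

*a) Estimation error and stopping time.* The procedures that follow a failed check or an overrun err with probability at most $2Me^{-\gamma'\sqrt n}$ or $M\rho^{n^{3/4}}$. Both bounds are $o(e^{-\gamma\sqrt n})$.

By (2), under $j\ne a$, the second check is passed with probability at most
$$\exp\big(-\gamma\sqrt n\,\mathbb D(\nu_a\Vert\nu_j)/D+o(\sqrt n)\big).\tag{12}$$
For $j\ne a,b$, this is $o(e^{-\gamma\sqrt n})$ by (B1).

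Under $b$, Hoeffding's inequality shows that verification, once entered, outputs $a$ with probability at most $e^{-c_\epsilon\sqrt n}$. The product of this bound with (12) is $o(e^{-\gamma\sqrt n})$.

Under $a$, a rejection has probability at most $e^{-(\beta'+\epsilon)\sqrt n}$ by (2). It leads directly to an error only when $\beta'=\gamma$. Altogether,
$$P_{\rm err}\le\mathbb P_b(N<\infty)+o(e^{-\gamma\sqrt n})=e^{-\Lambda_n+C_1\epsilon+o(1)}.\tag{13}$$

An overrun is possible only if $\beta<\gamma$. Its probability is at most $e^{-(\beta+\epsilon)\sqrt n}$ under $a$, and at most (12) under the other hypotheses. Both bounds are eventually below $\kappa_n$.

*b) Relative entropy under $\theta\ne a$.* During tracking,
$$u_{t+1}-u_t=\frac{\xi_t}{r_{t+1}},\qquad\xi_t=(R_t-R_{t-1}+u_t)\,\mathbf 1\{u_t\le1/4\}.\tag{14}$$
These increments are $O_\epsilon(n^{-1/2})$, so $u_t\le1/2$. Under every hypothesis, $\mathbb E[|\xi_t|^p\mid\mathcal G_{t-1}]\le Cu_t$ for $p\ge1$.

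For $t\le t_1$, this gives $\mathbb Eu_{t+1}^2\le(1+C/n)\mathbb Eu_t^2+C/n^2$, and hence $\mathbb Eu_t^2\le C/n$. The first $t_1$ steps thus cost $O(t_1/n)=o(1)$. By (2), the first check is passed with probability at most $e^{-cn^{3/8}}$. Conditioning the remaining block on $\mathcal G_{t_1}$ and using Proposition 6, we obtain
$$\eta_\theta\le(\gamma'c_\theta)^2/2+o(1)<\eta .$$

*c) Relative entropy under $a$.* We first study the *nominal* policy, which omits the checks and is idle during verification. Under $a$, the $\xi_t$ in (14) are martingale differences. We claim that, for integers $p\ge1$ and $t\le m+1$,
$$\mathbb E_au_t^p\le C\alpha(\alpha+1/r_t)^{p-1}.\tag{15}$$
For $p=1$, this is the martingale property. For $p\ge2$, the binomial formula gives
$$\mathbb E_au_{s+1}^p-\mathbb E_au_s^p\le C\sum_{k=2}^pr_{s+1}^{-k}\,\mathbb E_au_s^{p-k+1}.$$
Since $\sum_{s<t}r_{s+1}^{-k}\le2r_t^{1-k}$, (15) follows by induction on $p$.

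Because $r_t\ge\epsilon^2\sqrt n$, (15) and Lemma 1 give
$$\|u_t\|_{L^p}\le C_\epsilon n^{-1/2},\qquad\|u_t-\alpha\|_{L^p}^2\le C_\epsilon n^{-1/2}/r_t.\tag{16}$$
Apply Lemma 4 with $\delta_t=u_t-\alpha$ and $g_t\le Cu_t/r_{t+1}$. It yields
$$\sum_{t\le m}\mathbb E_a(\hat u_t-\alpha)^2\le C_\epsilon\sum_{t<m}\frac1{nr_t}\le\frac{C_\epsilon\log n}n .$$
Moreover, $\mathbb E_a\hat u_t=\alpha$, and $d''$ is bounded on $[0,1/2]$. The tracking stage therefore costs at most $m'd(\alpha)+o(n^{-1/2})$.

For the slots, let $N'=(N-T(m))^+\mathbf 1\{u_{m+1}\le1/4\}$. The tail bound $\mathbb P_a(N_s>k)\le e^{s/2}\rho^k$ gives $\mathbb E_aN_s^p\le Cv(s)^p$ for $s>0$. On $\{u_{m+1}\le1/4\}$, we have $R_m=r_{m+1}u_{m+1}$. Hence (15) implies
$$\mathbb E_aN'^p\le C\alpha r_{m+1}(\alpha r_{m+1}+1)^{p-1}\le C\epsilon^2.\tag{17}$$
By Lemma 3(a), the slots cost at most $C\,\mathbb E_aN'^3/(\epsilon\sqrt n)\le C\epsilon/\sqrt n$.

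The actual policy departs from the nominal one only if a check fails, or $u_{m+1}>1/4$, or $N'>\lfloor n^{1/4}\rfloor$. The difference $A_{aj}(t)-\alpha t\,\mathbb D(\nu_a\Vert\nu_j)$ is a martingale plus a multiple of $\sum_{s\le t}(u_s-\alpha)$. By Lemma 1 and (16), it is $O_\epsilon(n^{1/4})$ in every $L^p$. Markov's inequality with $p$ large, applied to this bound and to (15) and (17), shows that a departure has probability $O_\epsilon(n^{-3})$.

Lemma 3(b), (9) and (11) now give
$$\eta_a\le m'd\Big(\frac{\mathbb E_aN}{m'}\Big)+\frac{C\epsilon+o(1)}{\sqrt n}\le\eta+\frac{(C-2\eta C_1/\gamma)\epsilon+o(1)}{\sqrt n},$$
where $C$ depends on neither $\epsilon$ nor $C_1$. Fixing $C_1>C\gamma/(2\eta)$ makes $\eta_a\le\eta$ for large $n$. The policy is thus an $(n,\eta,\kappa_n)$-policy, and letting $\epsilon\to0$ in (13) completes the proof. ∎

## Appendix

### A. Proof of Lemma 2

The expansion follows from $(1+s)\log(1+s)=s+s^2/2+O(|s|^3)$, applied to $s=q_u(z)/q^0_\theta(z)-1$, for which $|s|\le C\|u\|_\theta$. As in [6], [7], superadditivity against a product measure and convexity give
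$$\eta\ge\sum_{t\le m}\mathbb D(P_{Z_t;\theta}\Vert q^0_\theta)\ge m\,d(\mathbb E_\theta T(m)/m).$$
Let $u=\mathbb E_\theta T(n)/n$. Pinsker's inequality gives $d(u)\ge c\|u\|_\theta^2$, so $\|u\|_\theta\le Cn^{-1/2}$. The expansion then gives $\|u\|_\theta^2\le2\eta/n+Cn^{-3/2}$, which implies the last claim. ∎

### B. Proof of Lemma 3

For (a), condition on $\mathcal G_s$, where $s$ is the start of the slot. Let $\bar q=K^{-1}\sum_{x\ne0}q^x_\theta$. The outputs of a used slot have likelihood ratio $\ell^{-1}\sum_{i=1}^\ell\bar q(z_i)/q^0_\theta(z_i)$ with respect to the idle law. The variance of this ratio under the idle law is $\chi_2(\bar q\Vert q^0_\theta)/\ell$, and $\mathbb D\le\chi_2$.

For (b), write $\eta_\theta=-H(Z^n)-\sum_t\mathbb E\log q^0_\theta(Z_t)$, and let $p$ be the probability that the coupled outputs differ. By Fano's inequality, the entropies differ by at most $Cnp$ plus the binary entropy of $p$. The second terms differ by at most $Cnp$. ∎

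### C. Proof of Lemma 4

By the tower property, $\hat\delta_t$ is a martingale in Willie's filtration, and $\hat\delta_1=0$. Orthogonality of its increments gives
$$\sum_{t\le m}\mathbb E|\hat\delta_t|^2\le C\sum_{t<m}(m-t)\,\mathbb E|\hat\delta_{t+1}-\hat\delta_t|^2 .$$
On $\{Z_t=z\}$, Bayes' rule gives
$$
\hat\delta_{t+1}-\hat\delta_t=\frac{\mathbb E[(\delta_t-\hat\delta_t)\,q_{u_t}(z)\mid Z^{t-1}]+\mathbb E[(\delta_{t+1}-\delta_t)\mathbf 1\{Z_t=z\}\mid Z^{t-1}]}{q_{\hat u_t}(z)} .
$$
The denominator is at least $q^0_\theta(z)/2\ge c$. Since $\delta_t-\hat\delta_t$ has conditional mean zero, we may replace $q_{u_t}(z)$ in the first term by $\sum_x(u_t(x)-\alpha_x)(q^x_\theta(z)-q^0_\theta(z))$. Thus
$$|\hat\delta_{t+1}-\hat\delta_t|\le C\,\mathbb E\big[\,|\delta_t-\hat\delta_t|\,|u_t-\alpha|+g_t\;\big|\;Z^{t-1}\big].$$
Square this bound and take expectations. The lemma follows from Jensen's inequality, the Cauchy–Schwarz inequality, and $\|\delta_t-\hat\delta_t\|_{L^4}\le2\|\delta_t\|_{L^4}$. ∎

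### D. Proof of Lemma 5

For a non-arithmetic walk with finite positive drift, the overshoot $S_{N_\Gamma}-\Gamma$ converges in law to $\Xi$ [18, Ch. VIII]. Here it is also bounded. The first two claims follow from Wald's identity and from $\mathbb P_b(N<\infty)=\mathbb E_ae^{-S_N}$, which holds whenever $N$ is $\mathbb P_a$-almost surely finite.

For the last claim, let $F(\lambda)=\inf_{N\ge0}\mathbb E_a[N+\lambda e^{-S_N}]$. Randomization does not lower this infimum. The function $F$ is concave, and the ratio $F(\lambda)/\lambda$ is nonincreasing, equals one for $\lambda\le1$, and tends to zero. Hence $F(\lambda)=\lambda$ exactly on an interval $(0,\lambda_0]$.

For a nonnegative cost process that tends to infinity, it is optimal to stop as soon as the current cost equals the optimal conditional cost [19, Ch. 4]. Here this means stopping as soon as $\lambda e^{-S_k}\le\lambda_0$. Therefore $N_\Gamma$ minimizes
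$$\mathbb E_aN+\lambda_0e^\Gamma\,\mathbb P_b(N<\infty).$$
Fix $\epsilon>0$ and take $\Gamma=Dx-\mathbb E\,\Xi+\epsilon$. For large $x$, we have $\mathbb E_aN_\Gamma>x\ge\mathbb E_aN$, so optimality forces
$$\mathbb P_b(N<\infty)\ge\mathbb P_b(N_\Gamma<\infty)=e^{-Dx+\omega-\epsilon+o(1)} .$$
Since $\epsilon$ is arbitrary, the claim follows. ∎
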